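# Worst-Case Hardness of Learning with One-Sided Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a family of sets that can be learned with one-sided error from polynomially many examples can also be learned in polynomial time. The families have polynomial-time membership tests, and the learner may output any circuit. With membership queries, as in Valiant's original model, every such family is learnable in polynomial time if and only if NP = RP. Without queries, a single polynomial-time algorithm learns all intersection-closed families, given their descriptions, if and only if NP = RP. A fixed intersection-closed family is hard without queries if FewP ⊄ RP. In the non-uniform setting, a hard intersection-closed family of bounded Vapnik-Chervonenkis dimension exists if and only if two disjoint languages in NP/poly cannot be separated by polynomial-size circuits.

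## 1. Introduction

The subject of this paper is the time needed to learn a set from positive examples, when the learner's approximation must be a subset of the set being learned. This is learning with one-sided error, the form in which [Valiant, 1984] first posed the learning problem.

[Natarajan, 1987; 1989] determined when few examples suffice, for learners whose output belongs to the family being learned. The family must have polynomial dimension and be *well-ordered*, that is, closed under non-empty intersections. He also showed that efficient learning amounts to finding the least concept containing a sample, and that each concept is determined by a short "signature". His result on time depends on the naming scheme in which the learner must answer. We remove that dependence, and look for the worst-case assumptions under which learning is hard however the answer is represented.

Earlier hardness results are mostly of two kinds. Those based on NP ≠ RP restrict the form or size of the output, as in [Pitt & Valiant, 1988; Hirahara, 2022]. Those that allow any output rest on cryptographic or average-case assumptions, as in [Kearns & Valiant, 1994; Daniely et al., 2014] and, for an agnostic one-sided model, [Durgin & Juba, 2018]. For two-sided error, [Applebaum et al., 2008] give strong evidence that ordinary NP-hardness reductions cannot close this gap. The closest work is [Blanc et al., 2025]. It allows any output and uses the worst-case hardness of NP, but its conclusion is a polynomial loss in the number of examples. Here we exclude polynomial-time learning altogether.

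The number of examples needed in our setting is well understood. See [Shvaytser, 1990; Kivinen, 1995] for unrestricted outputs, [Hanneke et al., 2026] for membership queries, and [Ben-David et al., 2026] for proper learning from positive examples.

In Section 2 we show that a family is polynomial-time learnable exactly when short signatures can be found in random polynomial time. Section 3 uses this to prove that learning a well-ordered family from its description is NP-hard under randomized reductions, even for families of two concepts. It also exhibits a fixed well-ordered family that is hard if FewP ⊄ RP. Section 4 gives conditions necessary and sufficient for a fixed hard family to exist, when all algorithms may take advice. Finally, Section 5 admits membership queries. There a fixed family, learnable from polynomially many examples and queries, is polynomial-time learnable if and only if NP = RP.

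Two limits should be stated. We prove nothing about the usual model with two-sided error and examples of both signs. Also, for a fixed family without queries, we do not obtain hardness from NP ≠ RP alone. Section 4 shows what that would require in the non-uniform setting.

## 2. Learnability and Signatures

Let Σ = {0,1}. A *concept* is a subset of Σⁿ. A *family* F is a sequence (Fₙ), where Fₙ is a set of concepts on Σⁿ. We identify a circuit with the set it accepts. Logarithms are to base 2.

**Defn:** F is a *polynomial-time family* if there are a polynomial p and a polynomial-time algorithm E such that

$$F_n=\{f_w : w\in\Sigma^{p(n)}\},\qquad f_w=\{x\in\Sigma^n : E(w,x)=1\}.$$

We call w an *index* of f_w.

All families below are polynomial-time families. Every string of length p = p(n) is an index, so no difficulty is hidden in recognizing indices. Also |Fₙ| ≤ 2ᵖ, so F has polynomial dimension in Natarajan's sense.

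**Defn:** A *learner* for F is a randomized algorithm A with the following properties.

(a) A takes inputs n and h. It may call EXAMPLE, which returns an independent point drawn from an unknown distribution P on an unknown non-empty concept f ∈ Fₙ.

(b) For all such f and P, with probability at least 1 − 1/h, A outputs a circuit g such that g ⊆ f and P(f − g) ≤ 1/h.

A learner *with queries* may also call MEMBER(x), which tells whether x ∈ f.

**Defn:** F is *feasibly learnable* if it has a learner whose number of calls is polynomial in n and h, with no limit on computation. F is *polynomial-time learnable* if it has a learner whose running time is polynomial in n and h.

Queries are allowed only where we say so. We assume that a learner respects its bounds and outputs some circuit whatever answers it receives. This costs nothing, since it can be stopped and made to output ∅.

**Defn:** Let M be any subset of Σⁿ, not necessarily a concept.

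(a) A set Q ⊆ Σⁿ is a *certificate* for M if every f ∈ Fₙ with f ∩ Q = M ∩ Q contains M.

(b) A *signature* of M is a certificate that is a subset of M.

(c) A point x ∈ M is *essential* in M if some f ∈ Fₙ contains M − {x} but not x.

Every signature of M contains all the essential points of M. Certificates are a one-sided form of the specifying sets used in exact learning [Hegedüs, 1995; Hellerstein et al., 1996].

We first obtain certificates from a learner. Let A be a learner, with or without queries, that makes at most q calls when h = 256. Put t = p + n + 3. For a non-empty R ⊆ M, consider the following experiment.

```
Experiment (M, R)
begin
  run A independently t times with h = 256, answering EXAMPLE
    uniformly from R and MEMBER according to M;
  draw t further points uniformly from R;
  let Q be the set of all points drawn or queried;
  let g be the set of points accepted by more than t/2 outputs;
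end
```

Since M need not be a concept, the guarantee of A does not apply directly. The next lemma shows what remains of it.

**Lemma 1:** With probability at least 1 − 2^(p−t), every f ∈ Fₙ that agrees with M on Q satisfies g ⊆ f and |g ∩ R| ≥ |R|/4.

**Proof:** It suffices to bound the probability of failure by 2^(−t) for each f. If |f ∩ R| < |R|/2, the t further points all lie in f with probability at most 2^(−t). So assume |f ∩ R| ≥ |R|/2.

Call a run *bad* if f agrees with M on all the points of that run, and the output either is not contained in f or omits more than 1/256 of f ∩ R. Compare a run with a genuine one, in which the concept is f and P is uniform on f ∩ R. A transcript on which f and M agree is at least as likely in the genuine run. Indeed, the answers to queries are the same, and each example has probability 1/|f ∩ R| in place of 1/|R|. Hence each run is bad with probability at most 1/256.

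The probability that at least t/4 runs are bad is therefore at most

$$2^t\,256^{-t/4}=2^{-t}.$$

Suppose that fewer than t/4 runs are bad and that f agrees with M on Q. A point outside f is accepted only in bad runs, so g ⊆ f. A point of (f ∩ R) − g is omitted by more than t/4 runs that are not bad. Counting omissions gives

$$\frac t4\,|(f\cap R)-g|\le \frac{t}{256}\,|f\cap R|.$$

Thus |g ∩ R| ≥ (63/64)|f ∩ R| ≥ |R|/4. •

**Lemma 2:** If F is feasibly learnable with queries, every M ⊆ Σⁿ has a certificate of size polynomial in n. If no queries are used, M has a signature of such size. If, further, the learner runs in polynomial time, this signature can be found from a list of M in polynomial time, with probability at least 1/2.

**Proof:** Start with R = M. While R is non-empty, perform Experiment (M, R). If |g ∩ R| < |R|/4, stop; otherwise replace R by R − g. Output the union Q* of the sets Q.

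There are at most 3n + 1 rounds, so |Q*| ≤ (3n + 1)t(q + 1). The conclusion of Lemma 1 fails in some round with probability at most (3n + 1)2^(−n−3) ≤ 1/2.

Suppose it never fails, and let f ∈ Fₙ agree with M on Q*. Then no round stops early, so the sets g cover M. Each of them lies in f, whence M ⊆ f. Thus Q* is a certificate.

Without queries, Q* ⊆ M. The statement about time holds because g need only be evaluated on points of M. •

For the converse we need less than a signature.

**Defn:** A *sieve of size k* is a randomized algorithm that takes a list of a set M ⊆ Σⁿ and returns at most k points of M. With probability at least 1/2, these must include all the essential points of M.

**Lemma 3:** A polynomial-time sieve of size polynomial in n yields a polynomial-time learner.

**Proof:** Sets will be given to the sieve in sorted order, without repetitions. Let j = n + ⌈log 2h⌉. Let K_r(M) be the union of the outputs of j independent runs of the sieve, where r is the string of all the coins used. Then |K_r(M)| ≤ kj. For fixed M, this set misses an essential point with probability at most 2^(−n)/(2h).

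```
Learning Algorithm A1
Input: n, h
begin
  call EXAMPLE m = 2h²kj times; let S be the set of points seen;
  choose r at random;
  output a circuit for g = S ∪ {x : x ∉ K_r(S ∪ {x})};
end
```

The circuit can be built in polynomial time. If x ∉ f, then f itself shows that x is essential in S ∪ {x}. Summing over x, we have g ⊆ f except with probability 1/(2h).

For accuracy we use the leave-one-out argument of [Haussler et al., 1994]. Fix r, draw x₁, …, x_{m+1} from P, and let M be the set they form. Build g from the first m points. If x_{m+1} ∉ g, then x_{m+1} occurs only once in the sequence and belongs to K_r(M). At most kj positions have this property.

By symmetry, the expectation of P(f − g) is at most kj/(m + 1) ≤ 1/(2h²). By Markov's inequality, P(f − g) > 1/h with probability at most 1/(2h). •

We can now state a form of Theorem 4 of [Natarajan, 1989] that does not depend on the representation of the output.

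**Theorem 1:** For a polynomial-time family F, the following are equivalent.

(a) F is polynomial-time learnable.

(b) Signatures of size polynomial in n can be found in random polynomial time.

(c) F has a polynomial-time sieve of size polynomial in n.

**Proof:** Lemma 2 gives (b) from (a). A signature contains all essential points, so (b) implies (c). Lemma 3 gives (a) from (c). •

These constructions use the learner or the sieve only as a subroutine. They need no knowledge of F beyond n, p and the bounds q or k.

## 3. Learning Well-Ordered Families

**Defn:** F is *well-ordered* if each Fₙ ∪ {∅} is closed under intersection. Fₙ *shatters* a set S if every subset of S has the form f ∩ S with f ∈ Fₙ. The *VC dimension* of Fₙ is the largest size of a shattered set.

The following is a variant of Proposition 4 of [Natarajan, 1989].

**Lemma 4:** If F is well-ordered and M has e ≥ 2 essential points, then Fₙ shatters e − 2 of them. In particular, e ≤ p + 2.

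**Proof:** Let x₁, …, x_e be essential, and let fᵢ ∈ Fₙ contain M − {xᵢ} but not xᵢ. For I ⊆ {3, …, e}, intersect f₁ with all the fᵢ for i ∈ I. The result contains x₂, so it belongs to Fₙ. Among x₃, …, x_e it omits exactly the points indexed by I. •

By Lemma 4 and the proof of Lemma 3, every well-ordered polynomial-time family is feasibly learnable. To show that computation can be the obstacle, we use a sieve to prune a search tree. Such pruning is familiar from the study of sparse and membership-comparable sets; see [Ogiwara & Watanabe, 1991; Sivakumar, 1999].

**Lemma 5:** Let Y ⊆ Σ^ℓ be unknown. Suppose that for each i ≤ ℓ we have a procedure that returns at most k members of any given list L ⊆ Σⁱ. Suppose that, with probability at least 1/2, it retains every member of L that is a prefix of a string in Y. Then we can find a list containing Y, with probability at least 1/2, using a number of calls and steps polynomial in k and ℓ.

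**Proof:** Let L₀ contain just the empty string. Extend every member of L_{i−1} by one bit in both ways. Run the i-th procedure ⌈log 2ℓ⌉ times on the result, and let Lᵢ be the union of the outputs.

Then |Lᵢ| ≤ k⌈log 2ℓ⌉. Each level loses a prefix of a string in Y with probability at most 1/(2ℓ). Hence Y ⊆ L_ℓ with probability at least 1/2. •

Natarajan's algorithm, which outputs the least concept containing the sample, is one rule that serves all well-ordered families. We first ask whether any efficient rule can do the same.

**Defn:** A *general learner* receives n, h and a circuit C(w, x) that defines Fₙ as E did above. It runs in time polynomial in n, h and the size of C, counting its inputs. It must meet the requirements of a learner whenever Fₙ ∪ {∅} is closed under intersection.

**Theorem 2:** A general learner exists if and only if NP = RP. The "only if" part holds even if the learner is required to succeed only on families of at most two nested concepts.

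**Proof:** (If) Given C, the property "x is essential in M" is in NP, and hence in RP. Test each point of M repeatedly and return those that are accepted. Only essential points are returned, and with probability at least 1/2 all of them are. By Lemma 4 this is a sieve of size p + 2. Now apply Lemma 3.

(Only if) Let φ be a formula on s variables with exactly one satisfying assignment a. For each i ≤ s, define a family on Σⁱ with indices w ∈ Σˢ by

$$f_w=\begin{cases}\Sigma^i-\{w_1\cdots w_i\}&\text{if } w \text{ satisfies } \varphi,\\ \Sigma^i&\text{otherwise.}\end{cases}$$

This family consists of two nested concepts, and a circuit for it is easily written down from φ. The prefix a₁⋯aᵢ is essential in every set containing it.

By Lemma 2, the general learner gives a sieve for this family whose size and running time are polynomial. By Lemma 5 we find a list containing a with probability at least 1/2, and we test its members. The procedure halts in polynomial time on every formula.

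[Valiant & Vazirani, 1986] prove that if the solutions of uniquely satisfiable formulas can be found in random polynomial time, then NP = RP. •

We turn to a fixed family, for which the learner may be specially designed.

**Defn:** An *NP relation* is a language in NP consisting of pairs (z, y) with |y| = ℓ(|z|), for a non-decreasing polynomial ℓ. We call y a *value* of the instance z. The relation is *sparse* if the number of values of z is bounded by a polynomial in |z|. A *listing* is a randomized polynomial-time algorithm that, on input z, outputs a list containing all values of z with probability at least 1/2.

The list may contain other strings as well. In what follows, values are padded to the prescribed length without further mention.

Recall that FewP consists of the NP languages that have a verifier with polynomially many witnesses for each input. For UP, there is at most one witness.

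**Theorem 3:** For each sparse NP relation there is a well-ordered polynomial-time family F such that, if F is polynomial-time learnable, the relation has a listing. If each instance has at most one value, F has VC dimension at most 1.

Consequently, if FewP ⊄ RP, some well-ordered polynomial-time family is not polynomial-time learnable. If UP ⊄ RP, there is such a family of VC dimension 1.

**Proof:** For z ∈ Σˢ and u ∈ Σⁱ with i ≤ ℓ(s), encode the point (z, u) as the string zu10⋯0 of length n = s + ℓ(s) + 1. The *row* (z, i) consists of the points (z, u) with |u| = i. Call (z, u) *removable* if u is a prefix of a value of z.

The concepts are ∅ and all sets obtained from a row by deleting some of its removable points. An index gives z, i and a list of values, each with its NP witness. By sparseness, polynomial length suffices. An index that fails verification names ∅. For other lengths n, put Fₙ = {∅}.

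This is a polynomial-time family, and it is closed under intersection. Suppose two points are shattered. They lie in a common concept, hence in one row, and both must be removable. This is impossible if z has at most one value.

A removable point is essential in every subset of its row that contains it. Thus a sieve for F supplies the procedures of Lemma 5, with Y the set of values of z. By Theorem 1, a polynomial-time learner gives a listing.

For the last assertions, take the values of z to be its witnesses. Checking each member of the list puts the language in RP. •

## 4. Necessary and Sufficient Conditions for Hardness

We now prove converses to Theorem 3.

Throughout this section, every algorithm may take advice of polynomial length. This applies to the algorithm E defining a family, to NP verifiers, to listings and sieves, and to learners, whose advice depends on n and h. The preceding lemmas and Theorems 1 and 3 hold in this setting with the same proofs.

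A listing can now be made deterministic. Take the union of s + 1 runs, and fix coins that succeed on all instances of length s.

A listing may output more strings than there are bits in its input, so it is not yet a sieve. The next lemma shortens the list by treating many instances at once. The argument follows the advice constructions of [Ko, 1983; Amir et al., 1990].

**Lemma 6:** Let Π be a finite set of pairs (z, y) of strings of fixed lengths, and let 0 < θ < 1. Suppose a circuit Λ maps each tuple (z₁, …, z_t) to a set of at most θ^(−t/4) tuples. Suppose this set contains (y₁, …, y_t) whenever all (zᵢ, yᵢ) ∈ Π.

Then there is a circuit K, of size polynomial in the size of Λ and log(|Π| + 1), with the following properties: K(z) is a set of at most 3/(2θ) strings, and y ∈ K(z) for all (z, y) ∈ Π.

**Proof:** We may assume Π is non-empty. Let μ be any distribution on Π, and draw t pairs from it independently. Let Λᵢ consist of the tuples in Λ(z₁, …, z_t) that begin with y₁, …, yᵢ.

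The ratios |Λᵢ|/|Λ_{i−1}| are at most 1, and their product is at least θ^(t/4). So at most t/4 of them are below θ. Hence, for some i, the i-th ratio is at least θ with probability at least 3/4. Fix all pairs except the i-th so as to preserve this probability.

Given z, put it in position i and compute Λ_{i−1}. Let D(z) be the set of strings that occupy position i in at least a fraction θ of these tuples, or ∅ if there are no tuples. Then |D(z)| ≤ 1/θ, and y ∈ D(z) with probability at least 3/4 when (z, y) is drawn from μ.

There are finitely many circuits D of this form, and μ was arbitrary. By the minimax theorem, some distribution on them covers each pair of Π with probability at least 3/4. By Hoeffding's inequality, there is a sequence of O(log(|Π| + 1)) of these circuits in which each pair is covered by at least two thirds.

Let K(z) consist of the strings output by at least two thirds of the circuits in the sequence. Counting outputs gives |K(z)| ≤ 3/(2θ). •

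**Theorem 4:** With advice, the following are equivalent.

(a) Every feasibly learnable polynomial-time family is polynomial-time learnable.

(b) Every well-ordered polynomial-time family is polynomial-time learnable.

(c) Every sparse NP relation has a listing.

**Proof:** Well-ordered families are feasibly learnable, so (a) implies (b). Theorem 3 shows that (b) implies (c).

Assume (c), and let F be feasibly learnable. By Lemma 2 there is a polynomial d = d(n) ≥ n + 1 that bounds the number of essential points in any subset of Σⁿ.

Define a relation as follows. An instance gives n, t and non-empty sets M₁, …, M_t ⊆ Σⁿ, each written as a list of exactly dᵗ entries, with repetitions allowed. A value is a tuple (x₁, …, x_t) in which each xᵢ is essential in Mᵢ. Malformed instances have no values.

This is an NP relation. It is sparse, because an instance has length at least dᵗ and has at most dᵗ values.

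The length of an instance is O(tndᵗ) = O(d^(3t)). Hence a listing outputs at most d^(ct) tuples, where the constant c does not depend on n or t. Apply Lemma 6 with θ = d^(−4c), taking Π to be the pairs (M, x) with x essential in M. We obtain a circuit of size polynomial in dᵗ that outputs at most (3/2)d^(4c) points, among them all the essential points of its input.

For a set M of m points, use the least t ≥ 1 with dᵗ ≥ m, and intersect the output with M. Since dᵗ ≤ dm, the circuit has size polynomial in n and m. The bound (3/2)d^(4c) does not depend on m. We therefore have a sieve of size polynomial in n, and Theorem 1 gives (a). •

For bounded VC dimension, the condition becomes a classical one; see [Grollmann & Selman, 1988].

**Defn:** Disjoint languages A and B are *separable* if some polynomial-time algorithm rejects every string in A and accepts every string in B.

**Theorem 5:** With advice, the following are equivalent.

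(a) Every well-ordered polynomial-time family of bounded VC dimension is polynomial-time learnable.

(b) Every well-ordered polynomial-time family of VC dimension at most 1 is polynomial-time learnable.

(c) Any two disjoint NP languages are separable. That is, disjoint languages in NP/poly can be separated by polynomial-size circuits.

**Proof:** Clearly (a) implies (b).

Assume (b), and let A and B be disjoint NP languages. Define a relation whose instances are tuples (z₁, …, z_s) of strings of length s. A value is a string y ∈ Σˢ such that zᵢ ∈ A when yᵢ = 0, and zᵢ ∈ B when yᵢ = 1.

Each instance has at most one value, so by Theorem 3 there is a listing. For large s, its lists have at most (5/4)^(s/4) members. Apply Lemma 6 with t = s, θ = 4/5 and

$$\Pi=\{(z,0):z\in A\cap\Sigma^s\}\cup\{(z,1):z\in B\cap\Sigma^s\}.$$

As 3/(2θ) < 2, the set K(z) holds at most one bit. It holds the correct bit for every z ∈ A ∪ B. This proves (c).

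Now assume (c). The induction below is modelled on that of [Watanabe, 1988] for machines with boundedly many accepting paths.

**Claim:** For each constant d, an NP relation with at most d values per instance has a listing that outputs at most d(d + 1)/2 strings.

**Proof:** The case d = 0 is trivial. For d ≥ 1 and b ∈ Σ, let A_b be the set of pairs (z, i) such that z has d distinct values whose sorted concatenation has i-th bit b. Both sets are in NP. They are disjoint, since z has no more than d values.

A separator for them gives a circuit D such that D(z) is a list of d strings. These are the values of z whenever z has exactly d values.

Consider the relation "y is a value of z and y ∉ D(z)". With D as advice, this is an NP relation, and it has at most d − 1 values per instance. Join its list, given by induction, to D(z). •

Let F be well-ordered and of bounded VC dimension. By Lemma 4, the relation "x is essential in M" has boundedly many values per instance. The claim gives a sieve of constant size, and Theorem 1 gives (a). •

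Thus, in the non-uniform setting, deriving a hard well-ordered family of bounded VC dimension from the hardness of NP is the same problem as deriving an inseparable pair from it. The uniform version of the latter implication fails relative to an oracle [Homer & Selman, 1992].

## 5. Learning with Queries

We now give the learner MEMBER, as [Valiant, 1984] did, and return to algorithms without advice. Here NP ≠ RP suffices for a fixed family to be hard. Queries allow a learner with unlimited time to use a satisfying assignment, so the family remains feasibly learnable however many assignments there are. Placing information behind a query that is hard to find is a familiar device in exact learning. One-sided error makes it effective against approximate learning too.

Let φ range over formulas encoded in s bits, on at most s variables. We use points of two kinds, (φ, 0, y) and (φ, 1, w, j), where y, w ∈ Σˢ and 0 ≤ j ≤ s. Both are padded to length n = 3s + 1. Define

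$$U_\varphi=\{(\varphi,0,y):y\in\Sigma^s\},$$

and, for satisfiable φ and y ∈ Σˢ,

$$U_{\varphi,y}=\bigl(U_\varphi-\{(\varphi,0,y)\}\bigr)\cup\{(\varphi,1,w,j): w\text{ satisfies }\varphi,\ \text{and } (j=0\text{ or }y_j=1)\}.$$

Let F* consist of these concepts, with F*ₙ = {∅} for other lengths. The index (φ, b, y, w) names U_{φ,y} if b = 1 and w satisfies φ. Otherwise it names U_φ. So F* is a polynomial-time family.

**Proposition 1:** F* is feasibly learnable with queries. In fact, one example and s + 1 queries identify the concept exactly.

**Proof:** One example reveals φ. If φ is unsatisfiable, the concept is U_φ. Otherwise, find a satisfying assignment w and query (φ, 1, w, j) for 0 ≤ j ≤ s. If the first answer is negative, the concept is U_φ. If it is positive, the remaining answers spell out y. •

**Theorem 6:** The following are equivalent.

(a) NP = RP.

(b) Every polynomial-time family that is feasibly learnable with queries is polynomial-time learnable with queries.

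(c) F* is polynomial-time learnable with queries.

**Proof:** By Proposition 1, (b) implies (c).

*(c) implies (a).* Let A be a polynomial-time learner with queries for F*, making at most T = T(s) calls when h = 8. Consider the following test.

```
Satisfiability Test
Input: φ
begin
  run A with h = 8 on the concept U_φ and the uniform distribution on it;
  if A queries a point (φ,1,w,j) such that w satisfies φ, accept;
  let g be the output of A, and choose y in Σ^s at random;
  accept if (φ,0,y) is not in g; otherwise reject;
end
```

Both EXAMPLE and MEMBER are easy to simulate, so the test runs in polynomial time.

Suppose φ is unsatisfiable. With probability at least 7/8, g contains at least 7/8 of U_φ. So the test accepts with probability at most 1/4.

Suppose φ is satisfiable. Think of y as chosen first. Couple the run with a second run, on the concept U_{φ,y} and the uniform distribution on U_φ − {(φ, 0, y)}. Use the same coins, and the same examples except when (φ, 0, y) is drawn.

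The two runs coincide unless the first queries a point containing a satisfying assignment, or meets (φ, 0, y) as an example or a query. In the former case the test accepts. The latter has probability at most T/2ˢ, since the first run is independent of y.

If the runs coincide and the test rejects, the output of the second run contains a point outside its concept. This has probability at most 1/8. So the test rejects with probability at most 1/8 + T/2ˢ, which is below 1/4 for large s.

Thus satisfiability is in BPP. By self-reducibility we can then find and verify satisfying assignments, and so NP = RP.

*(a) implies (b).* We use two known results.

- If NP ⊆ BPP, the polynomial hierarchy is contained in BPP [Zachos, 1988].
- With an NP oracle, one can sample uniformly from the witnesses of a polynomial-time predicate in random polynomial time, with exponentially small probability of failure [Bellare et al., 2000].

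It therefore suffices to give a learner that uses oracles from the hierarchy. It is a one-sided form of the randomized halving algorithm of [Bshouty et al., 1996].

Let F be feasibly learnable with queries. By Lemma 2, every subset of Σⁿ has a certificate of size at most d(n), for some polynomial d. Put r = 3p + 1. Let V denote the set of indices consistent with all answers received so far.

```
Learning Algorithm A2
Input: n, h
begin
  repeat r times
    sample an odd number j of indices uniformly from V;
    let M be the majority vote of their concepts;
    find a certificate Q for M of size at most d(n);
    call MEMBER on every point of Q;
    if all the answers agree with M then
      call EXAMPLE ⌈h ln(3hr)⌉ times;
      if all these examples lie in M, output M and halt;
  output the empty set;
end
```

The set M is given by a circuit of polynomial size. The property "Q is a certificate for M" is in coNP, so Q can be found by prefix search with an oracle from the second level of the hierarchy. We simulate the oracles and the sampler with total probability of error at most 1/(3h).

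Call M *representative* if, at every point x, at most 3/4 of the indices in V disagree with M. By Hoeffding's inequality, this fails with probability at most 2ⁿe^(−j/8). With a suitable j = O(n + log(hr)), all the sets M are representative except with probability 1/(3h).

A round that does not halt finds a point where the unknown concept f disagrees with M. If M is representative, V then shrinks to at most 3/4 of its size. Initially |V| = 2ᵖ, and V always contains an index of f. Hence the algorithm halts within r rounds.

When it outputs M, the concept f agrees with M on a certificate for M. Therefore M ⊆ f.

Lastly, in any one round, a set M with P(f − M) > 1/h passes the test on examples with probability at most 1/(3hr). The three sources of failure total at most 1/h. This completes the proof. •
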